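# Competing with Bayes Experts at Ratio One, for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression, a Bayes expert predicts as if the coefficients were drawn independently from a symmetric unimodal prior. Let $R^*$ be the cumulative divergence risk of the expert best suited to the true coefficients. For orthonormal predictors, Foster and Stine found one density whose risk is at most $\omega_0+\omega_1R^*$, where $\omega_1$ is a large constant. We remove both the factor $\omega_1$ and the orthogonality. For every design, including collinear designs and those with $p>n$, one density has risk at most $R^*+\sqrt{R^*+1}$ up to logarithmic factors in the second term. For orthonormal designs we obtain $R^*+(2+o(1))\sqrt{R^*}$ uniformly in the dimension, and we show that the constant 2 is optimal. Finally, we show that no dimension-free bound exists for general designs, whatever the value of $\omega_1$. The upper bounds hold at every sample size and every coefficient vector.

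*Keywords and phrases:* collinearity, divergence, empirical Bayes, oracle inequality, unimodal prior.

## 1. Introduction

Suppose that we must predict, one at a time, the responses in the linear model

$$Y=X\beta+Z,\qquad Z\sim N(0,I_n). \tag{1}$$

The $n\times p$ design $X=[X_1,\dots,X_p]$ is known and has no zero column. The error variance is known and scaled to 1. The coefficients may be sparse or dense, small or enormous. A statistician who was given a prior suited to $\beta$ could exploit whichever structure is present. How much is lost by not having that prior?

Foster and Stine [8] studied this question for symmetric unimodal priors and orthonormal predictors. Their PolyShrink density blends normal and Cauchy components. Its risk is within a constant factor of the risk of the best prior, apart from an additive constant. Their proof gives a factor near $10^4$, although their calculations suggest a much smaller one.

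Two questions remain. The first is whether any factor is needed. A finer analysis of PolyShrink cannot remove it: when $p=1$ and $\beta\to\infty$, the Cauchy tail costs about $2\log\beta$, while a suitable uniform prior costs about $\log\beta$. The second is whether orthogonality is needed. With collinear predictors the risk is no longer a sum over coordinates. A large coefficient may be nearly free because other columns already explain its effect.

We answer both questions. Our main construction visits the columns in order. At each column it computes an effective noise level, which includes the uncertainty left by the earlier coefficients. It then replaces the unknown prior by a mixture of normals that dominates the prior at this noise level. The mixture has too much mass, and we remove the excess by discounting wide components. A determinant bound shows that the discount is a small fraction of what the expert already pays.

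Section 2 states the results, and Section 3 relates them to earlier work. Section 4 builds the dominating mixtures. Sections 5 and 6 prove the upper bounds for general and orthonormal designs. The appendix contains the supporting calculations and the lower bounds.

## 2. Competitive Analysis for a General Design

Write $\phi$ for the standard normal density in any dimension and $\gamma_a$ for $N(0,a^2)$. The *slab* $u_x$ is the uniform distribution on $[-x,x]$, with $u_0=\delta_0$. Let $\mathcal M$ be the class of symmetric unimodal distributions on the line. By Khinchine's theorem [7, Section V.9], these are exactly the mixtures of slabs. The letter $C$ denotes absolute constants whose values may change.

The Bayes expert with prior $\pi$ is the density

$$P_\pi(y)=\int\phi(y-Xb)\prod_{j=1}^p\pi(db_j).$$

For a positive integrable function $g$, define the divergence risk and its benchmark by

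$$R(\beta,g)=E\log\frac{\phi(Z)}{g(X\beta+Z)},\qquad R^*=R^*(\beta)=\inf_{\pi\in\mathcal M}R(\beta,P_\pi).$$

When $g$ is a density, $R(\beta,g)$ is the expected cumulative excess log-loss of its successive conditional densities. Theorem 2 of [8] states that, if $X^tX=I_p$, some $g$ satisfies

$$(\forall\beta)\qquad R(\beta,g)\le\omega_0+\omega_1R^*(\beta) \tag{2}$$

with absolute constants $\omega_0,\omega_1$.

Our main result has leading constant one and applies to every design. Put $\Gamma=\max_j\|X_j\|/\min_j\|X_j\|$, which equals 1 for standardized predictors.

**Theorem 1.** *For every design $X$ there is a density $g$ such that, for all $\beta\in\mathbb R^p$,*

$$R(\beta,g)\le R^*+C\ell\sqrt{R^*\log\ell}+C\ell^4,\qquad \ell=\log(p+R^*+\log\Gamma+20). \tag{3}$$

*The density $g$ is the marginal of a proper prior on $\beta$ that depends only on $X$.*

The bound does not depend on $n$, the rank of $X$ or the correlations among its columns, except through $R^*$. In the orthonormal setting of [8] we can also remove the dependence on $p$ and find the exact second term.

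**Theorem 2.** *If $X^tX=I_p$, there is a density $g$ such that, for all $\beta$,*

$$R(\beta,g)\le R^*+2\sqrt{R^*}+C(R^*+2)^{1/3}\log^2(R^*+2). \tag{4}$$

*Let $\omega_0(\epsilon)$ be the infimum of the constants $\omega_0$ for which (2) is attainable with $\omega_1=1+\epsilon$ for all orthonormal designs. Then*

$$\lim_{\epsilon\downarrow0}\epsilon\,\omega_0(\epsilon)=1. \tag{5}$$

Thus every $\omega_1>1$ is attainable in (2), and $\omega_1=1$ is not. The constant 2 in (4) cannot be reduced, since a bound $R^*+c\sqrt{R^*}+O(1)$ would give $\omega_0(\epsilon)\le c^2/(4\epsilon)+O(1)$. The lower bound uses only $p=O(1/\epsilon)$ predictors. It therefore also shows that the power $1/2$ of $R^*$ in (3) is optimal.

Some dependence on the dimension is unavoidable in Theorem 1, even when the pairwise correlations are tiny.

**Theorem 3.** *Let $M\ge2$ be an integer and $\delta>0$. There is a design with linearly independent unit columns and $|X_i^tX_j|\le\delta$ for $i\ne j$ that has the following property. For every density $g$, some $\beta$ satisfies*

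$$R^*(\beta)\le\tfrac12\log\log M+8,\qquad R(\beta,g)\ge\log M-1.$$

*In particular, no constants $\omega_0,\omega_1$ make (2) attainable for all standardized designs.*

*Remark.* We do not claim that the logarithmic factors in (3) are optimal. Our densities are very large mixtures, and we offer no algorithm comparable in speed to PolyShrink.

## 3. Connections

The closest result is (2). We know of no earlier bound against this class of experts that has leading constant one or that covers arbitrary designs. Empirical Bayes theory for normal means, such as Johnstone and Silverman [17] and Jiang and Zhang [16], mainly concerns estimation error. For correlated predictors, Mukherjee, Sen and Sen [19] and Fan et al. [5, 6] study recovery of a prior from which the coefficients were actually drawn. That goal requires conditions on the design. Here $\beta$ is fixed and arbitrary, and the prior need not be identifiable.

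Online regression does provide bounds for arbitrary designs [2, 10, 18], including bounds from priors that depend on the design [20]. These compare a procedure with a coefficient vector and add an explicit penalty, such as one for size or sparsity. Our benchmark is the exact risk of the best prior, so it includes whatever that prior gains from collinearity.

The large coordinates in Theorem 2 pose a problem akin to coding a monotone source. That subject goes back to Elias [4], and Foster, Stine and Wyner [9] bound the length of block codes in terms of entropy. Shamir [21] obtains cube-root redundancy for moderate alphabets. Hore, Wang and Ramdas [15] treat bounded monotone densities. Acharya et al. [1] show that redundancy becomes linear for exponentially large alphabets, which is the discrete counterpart of the regime behind our $\sqrt{R^*}$ term.

Several of our tools are borrowed.

- Moment matching for normal mixtures follows Ghosal and van der Vaart [11].
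- Fan et al. [5] move part of the regression noise into the prior, at one level common to all columns. Our level changes from column to column.
- Sequential leverages and their determinant identity are familiar from online regression and row sampling [2, 3].
- Section 6 uses Shtarkov's normalized maximum likelihood [22] with a weight function, as in [14].
- We evaluate the normalizing constant through the faces of Grenander's estimator [12], using Spitzer's cyclic argument [23]. See Groeneboom and Pyke [13] for the corresponding decomposition of uniform samples.

## 4. Envelopes for the Bayes Experts

The class $\mathcal M$ is closed under scaling, so we may assume $1/\Gamma\le\|X_j\|\le1$. The part of $Y$ orthogonal to the columns is standard normal under (1) and under every expert. We model it as such and discard it, so that $n\le p$. Write $\theta=X\beta$.

Fix an integer $N\ge\max(p,20)$ and $\epsilon\in(0,1]$, and set

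$$L=\log N,\qquad\kappa=6\sqrt L,\qquad K=300L,\qquad m=\lceil4K^2+L\rceil.$$

We first make the class of experts finite. Let

$$\mathcal G=\{N^{-1}(1+1/N)^k:\ k=0,\dots,100N^2\}.$$

Let $Q=2^J-1$ be the smallest number of this form that is at least $(N+1)|\mathcal G|$, so that $J\le CL$. A *list prior* is a prior $Q^{-1}\sum_{k=1}^Qu_{A_k}$ with $A_1\ge\dots\ge A_Q$ in $\mathcal G$. The following lemma is proved in the appendix.

**Lemma 1.** *If $\pi\in\mathcal M$ and $p+R(\beta,P_\pi)+\log\Gamma\le N$, then some list prior $\pi'$ has $R(\beta,P_{\pi'})\le R(\beta,P_\pi)+3$.*

There are too many list priors to mix over, so we dominate many of them at once. A *label* is a triple $(c,w,\lambda)$ consisting of a center $c\in\mathbb R$, a width $w\ge0$ and a charge $\lambda\ge0$. An *envelope* is a measurable family $(\rho_a)_{a\ge1}$ of measures on labels, with uniformly bounded masses and for each $a$ bounded support, such that

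$$\int e^{-\epsilon\lambda}\,d\rho_a\le1+\frac2N, \tag{6}$$

$$\int e^{\lambda}\min(1,\kappa a/w)\,d\rho_a\le1+\frac2N. \tag{7}$$

The minimum is read as 1 when $w=0$. The envelope *covers* $\pi$ if, as measures,

$$\pi*\gamma_a\le\int N(c,a^2+w^2)\,d\rho_a\qquad\text{for all }a\ge1. \tag{8}$$

Here $a$ is the effective noise level. Condition (6) says that a slight discount restores the total mass. Condition (7) will let us bound the charges by the risk of the expert.

We need three scalar facts, also proved in the appendix.

**Lemma 2.** *Let $a\ge1$.*

*(i) If $0\le A\le A'$, then*
$$u_A*\gamma_a\le\Big(u_{A'}+\int_A^{A'}u_x\,\frac{dx}{x\vee a}\Big)*\gamma_a.$$

*(ii) Let $\mu,\mu'$ be symmetric distributions on $[-Ka,Ka]$ with the same moments through order $2m$. Then*
$$\mu*\gamma_a\le(\mu'+\chi_a/N)*\gamma_a,\qquad\chi_a=\tfrac12(\delta_{-2Ka}+\delta_{2Ka}).$$

*(iii) For each $x\ge0$ there is a measure $\sigma_{x,a}$ on labels with $u_x\le\int N(c,w^2)\,d\sigma_{x,a}$. If $x\le Ka$, its integrals in (6) and (7) both equal 1. If $x=Kae^z$ with $z>0$, they are at most*
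$$(1+1/N)e^{-\epsilon(1+z)/4}\qquad\text{and}\qquad\tfrac23e^{-z/4},$$
*respectively.*

**Lemma 3.** *There is a set of at most $\exp(C\epsilon^{-1}L^2\log L+CL^4)$ envelopes such that every list prior is covered by one of them.*

*Proof.* Let $t$ be the largest power of $1/2$ with $t(4+\log K)\le\epsilon/10$. For $0\le i<J$, let *block* $i$ consist of the indices $2^i\le k<2^{i+1}$. Divide it into consecutive *runs* of length $\max(1,t2^i)$. Write $A_k^+$ for the first, and hence largest, entry in the run containing $k$.

Let $\mu_i$ be the average of the slabs in block $i$. By Carathéodory's theorem, some mixture of at most $m+1$ of these slabs has the same moments through order $2m$. Round its weights up to multiples of $1/(N(m+1))$. The resulting measure $\mu_i'$ has mass at most $1+1/N$.

The envelope will depend only on the numbers $A_k^+$ and the measures $\mu_i'$. These are specified by at most $J(1/t+2m+2)$ entries, each with at most $e^{CL}$ possible values. This gives the stated count.

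Given $a$, let $I$ be the number of blocks whose first entry exceeds $Ka$. Define

$$Q\rho_a=\sum_{k<2^I}\Big(\sigma_{A_k^+,a}+t\int_0^{A_k^+}\sigma_{x,a}\frac{dx}{x\vee a}\Big)+\sum_{i\ge I}2^i\Big(\mu_i'+\frac{\chi_a}N\Big). \tag{9}$$

The measures in the last sum are placed on the center $c$, with $w=\lambda=0$.

*Covering.* Lemma 2(ii) handles the blocks $i\ge I$. For the others, we claim that every $x$ satisfies

$$\#\{k<2^I:A_k<x\le A_k^+\}\le t\,\#\{k<2^I:x\le A_k^+\}. \tag{10}$$

Because the list is monotone, the indices counted on the left lie in a single run. If there are any, that run has length greater than one. Its length is then $t2^i$, where $i<I$ is its block, and every $k\le2^i$ is counted on the right. This proves (10). Now sum Lemma 2(i) over $k<2^I$, with $A=A_k$ and $A'=A_k^+$. Applying (10) and Lemma 2(iii) gives (8).

*The two integrals.* In both (6) and (7), the blocks $i\ge I$ contribute at most $1+2/N$ per index. If $I\ge1$, call an index $k<2^I$ *wide* when $A_k^+>Ka$. Every $k\le2^{I-1}$ is wide, so at least half of these indices are wide. Note also that

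$$\int_0^{Ka}\frac{dx}{x\vee a}=1+\log K.$$

An index that is not wide therefore contributes at most $1+\epsilon/10$ to either integral.

To (7), a wide index contributes at most

$$\tfrac23+t\big(1+\log K+\tfrac83\big)\le\tfrac23+\tfrac{\epsilon}{10}.$$

The average over $k<2^I$ is at most $5/6+\epsilon/10<1$.

To (6), a wide index with $A_k^+=Kae^z$ contributes at most $1+1/N$ times

$$e^{-\epsilon(1+z)/4}+t\int_0^ze^{-\epsilon(1+s)/4}ds+\frac\epsilon{10}\ \le\ e^{-\epsilon/4}+\frac\epsilon{10}\ \le\ 1-\frac\epsilon{10}.$$

The first inequality uses $t\le\epsilon/4$. The average over $k<2^I$ is thus at most $1+1/N$. □

## 5. Proof of Theorem 1

The next lemma carries a scalar inequality into the regression.

**Lemma 4.** *Let $\Sigma$ be positive definite, and let $v$ be a vector with $a^2v^t\Sigma^{-1}v\le1$. If $\pi*\gamma_a\le\int N(c,a^2+w^2)\,d\rho$, then for every vector $\mu$,*

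$$\int N(\mu+bv,\Sigma)\,\pi(db)\le\int N(\mu+cv,\Sigma+w^2vv^t)\,d\rho.$$

*Proof.* By Cauchy–Schwarz, $\Sigma-a^2vv^t$ is positive semidefinite. Map both sides of the hypothesis by $b\mapsto bv$, and convolve with $N(\mu,\Sigma-a^2vv^t)$. Both operations preserve inequalities between measures. □

Given an envelope from Lemma 3, define a measure $\rho$ on sequences of $p$ labels as follows. Start with $\Sigma_0=I_n$. At step $j$, take the label $(c_j,w_j,\lambda_j)$ from $\rho_{a_j}$, where

$$a_j=(X_j^t\Sigma_{j-1}^{-1}X_j)^{-1/2}\ge1,\qquad\Sigma_j=\Sigma_{j-1}+w_j^2X_jX_j^t.$$

The level $a_j$ depends only on the earlier labels. For real $s$, put

$$H_s(y)=\int\exp\Big(s\sum_j\lambda_j\Big)\,N(y;Xc,\Sigma_p)\,d\rho.$$

Integrating the labels from last to first and using (6) gives $\int H_{-\epsilon}\le(1+2/N)^p\le e^2$.

**Lemma 5.** *If the envelope covers $\pi$, then the density $h=H_{-\epsilon}/\int H_{-\epsilon}$ satisfies*

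$$(\forall\beta)\qquad R(\beta,h)\le(1+\epsilon)R(\beta,P_\pi)+5.$$

*Proof.* Apply Lemma 4 to $X_1,\dots,X_p$ in turn, holding the earlier labels and the later coefficients fixed. This gives $P_\pi\le H_0$. Hölder's inequality gives

$$H_0\le H_{-\epsilon}^{1/(1+\epsilon)}H_1^{\epsilon/(1+\epsilon)}.$$

Taking expected logarithms, we obtain

$$R(\beta,H_{-\epsilon})\le(1+\epsilon)R(\beta,P_\pi)-\epsilon R(\beta,H_1). \tag{11}$$

Normalizing $H_{-\epsilon}$ costs at most 2. It therefore suffices to show that $R(\beta,H_1)\ge-3$.

For $S\subseteq\{1,\dots,p\}$, let $\Pi_S$ be the projection onto the span of $\{X_j:j\in S\}$. Define

$$V(z)=\max_S\Big\{\frac{\|\Pi_Sz\|^2}{8L}-|S|\Big\}.$$

Since $Ee^{\|\Pi_SZ\|^2/4}\le2^{|S|/2}$, summing over $S$ gives $Ee^{2LV(Z)}\le(1+\sqrt2/N^2)^p\le e$. Hence $EV(Z)\le1$.

Fix the labels. Take $S=\{j:w_j>\kappa a_j\}$ and $W=\sum_{j\in S}w_j^2X_jX_j^t$. Build $I_n+W$ by adding its rank-one terms in order. The matrix preceding term $j$ is at most $\Sigma_{j-1}$, so that term multiplies the determinant by at least $1+w_j^2/a_j^2$. Thus

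$$\det(I_n+W)\ge\prod_{j\in S}w_j^2/a_j^2.$$

Moreover, $\Pi_S\Sigma_p\Pi_S\succeq W$, and $W$ has rank at most $|S|$. The Gaussian integral of $\exp(-\|\Pi_S(y-\theta)\|^2/(8L))$ is largest when the mean is $\theta$. It follows that

$$\begin{aligned}
\int e^{-V(y-\theta)}N(y;Xc,\Sigma_p)\,dy
&\le e^{|S|}\det\big(I_n+W/(4L)\big)^{-1/2}\\
&\le(2e\sqrt L)^{|S|}\det(I_n+W)^{-1/2}\\
&\le\prod_{j=1}^p\min(1,\kappa a_j/w_j).
\end{aligned}$$

Multiply by $e^{\sum_j\lambda_j}$ and integrate the labels from last to first. By (7), $\int H_1(\theta+z)e^{-V(z)}dz\le e^2$. Jensen's inequality now gives

$$R(\beta,H_1)=-E\log\frac{H_1(\theta+Z)e^{-V(Z)}}{\phi(Z)}-EV(Z)\ge-3.\qquad\square$$

To finish the proof of Theorem 1, let $g_{N,\epsilon}$ be the average of the densities $h$ over the envelopes of Lemma 3. Whenever $p+R(\beta,P_\pi)+\log\Gamma\le N$, Lemmas 1, 3 and 5 give

$$R(\beta,g_{N,\epsilon})\le(1+\epsilon)R(\beta,P_\pi)+C\epsilon^{-1}L^2\log L+CL^4. \tag{12}$$

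Let $g$ mix the densities $g_{N,1/k}$ over integers $N\ge\max(p,20)$ and $k\ge1$, with weights proportional to $(Nk)^{-2}$. Given $\beta$, choose $\pi$ with risk at most $R^*+1$, and take

$$N=\lceil p+R^*+\log\Gamma+20\rceil,\qquad k=\Big\lceil\frac{\sqrt{R^*+1}}{L\sqrt{\log L}}\Big\rceil.$$

The mixing weight adds at most $CL$ to (12), and (3) follows. Each component $N(Xc,\Sigma_p)$ is the marginal for independent coefficients $b_j\sim N(c_j,w_j^2)$. Hence $g$ is the marginal of a proper prior. □

## 6. Proof of Theorem 2

This section proves (4), which implies $\limsup\epsilon\,\omega_0(\epsilon)\le1$. The matching lower bound is in the appendix.

Replacing $Y$ by $X^tY$, we may assume that the $Y_j\sim N(\beta_j,1)$ are independent. For each integer $r$ above a large absolute constant, we construct a density $g_r$ such that

$$R(\beta,P_\pi)\le r\quad\Longrightarrow\quad R(\beta,g_r)\le r+2\sqrt r+Cr^{1/3}\log^2r. \tag{13}$$

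Mixing the $g_r$ with weights proportional to $r^{-2}$ then gives (4).

Write $f=\pi*\phi$ and $d(\mu)=D(N(\mu,1)\,\|\,f)$, where $D$ is the Kullback–Leibler divergence. Then $R(\beta,P_\pi)=\sum_jd(\beta_j)$. The density $f$ is even and decreases in $|y|$, so $d(\mu)$ increases in $|\mu|$. The ratio $f/\phi$ is a mixture of hyperbolic cosines, so it is nondecreasing in $|y|$. Both facts appear in [8]. We also have

$$d(\mu)\ge C^{-1}\min(\mu^2,1),\qquad d(\mu)\ge\log|\mu|-C. \tag{14}$$

The first bound is Pinsker's inequality for the event $\{y>0\}$. The second follows from $f(y)\le1/(2|y|)$ and $E\log|1+Z_1/\mu|\ge-C$. The latter holds because the density of $1+Z_1/\mu$ on $[-\frac12,\frac12]$ is at most $|\mu|\phi(\mu/2)\le C$.

**Very large dimension.** Suppose that $p\ge e^{10r}$, and take $g_r=\phi$. Put $h=f/\phi$, and let $E_\mu$ denote expectation under $N(\mu,1)$. Squared Hellinger distance is bounded by divergence, so

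$$E_0(\sqrt h-1)^2\le d(0)\le r/p.$$

The symmetrized likelihood ratio $e^{-\mu^2/2}\cosh\mu y$ has mean 1 under $E_0$, and variance $\cosh\mu^2-1\le\mu^4e^{\mu^2}/2$. Since $h$ is even and $E_0\sqrt h\le1$, Cauchy–Schwarz gives

$$E_\mu\log h\le2E_\mu(\sqrt h-1)\le\mu^2e^{\mu^2/2}\sqrt{2r/p}.$$

For $\mu^2\le4r$, it follows that

$$d(\mu)=\frac{\mu^2}2-E_\mu\log h\ge\Big(1-\frac1{2r}\Big)\frac{\mu^2}2.$$

This exceeds $r$ at $\mu^2=4r$, so monotonicity forces every $\beta_j^2\le4r$. Summing over $j$ gives $R(\beta,\phi)=\|\beta\|^2/2\le r+1$, which proves (13) in this case.

**The remaining dimensions.** Suppose that $p<e^{10r}$. Define $T$ by $P(|Z_1|>T)=1/(2p)$, so that $\frac12\le T\le C\sqrt r$. We model three things separately: the signs, the censored magnitudes $U_j=\min(|Y_j|,T)$, and the excesses over $T$. Let $\nu$ be the average of the distributions of $U_1,\dots,U_p$. The next two lemmas are proved in the appendix.

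**Lemma 6.** *There is a family of at most $\exp(Cr^{1/3}\log^2r)$ distributions, depending only on $p$ and $r$ and equivalent to that of $\min(|Z_1|,T)$, with the following property. Whenever $R^*(\beta)\le r$, some member $\nu'$ has $pD(\nu\,\|\,\nu')\le Cr^{1/3}$.*

For $x\in(0,\infty)^k$, let $\mathrm{ML}(x)$ be the maximum of $\prod_jq(x_j)$ over nonincreasing densities $q$ on $(0,\infty)$. The maximizer is the left derivative of the least concave majorant of the empirical distribution function [12]. Suppose that the $i$th face of this majorant carries $m_i$ points and has horizontal length $m_is_i$. Then

$$s_1<s_2<\cdots,\qquad\mathrm{ML}(x)=\prod_i(ks_i)^{-m_i}.$$

Every point of face $i$ is at least $s_i$, because the empirical distribution function lies below the face. Let $B_m=m^{m-1}e^{-m}/m!$ for $m\ge1$. These are the Borel probabilities, so $\sum_mB_m=1$. By Stirling's formula, $mB_m\le m^{-1/2}$.

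**Lemma 7.** *For measurable $\psi\ge0$, with $[z^k]$ denoting the coefficient of $z^k$,*

$$\int\mathrm{ML}(x)\prod_i\psi(s_i)^{m_i}dx=\frac{k!\,e^k}{k^k}\,[z^k]\exp\Big(\sum_{m\ge1}mB_mz^m\int_0^\infty\psi(s)^m\frac{ds}s\Big).$$

Set $\epsilon=r^{-1/2}$ and $\psi(s)=\min(1,r/s)^\epsilon$. For $k\ge1$, write $\tilde x_j=x_j+1/(rk)$ and define a density on $(0,\infty)^k$ by

$$G_k(x)=\mathcal Z_k^{-1}\,\mathrm{ML}(\tilde x)\prod_j\psi(\tilde x_j).$$

The faces of $\tilde x$ have $s_i\ge1/(rk^2)$, and $\prod_j\psi(\tilde x_j)\le\prod_i\psi(s_i)^{m_i}$. Also,

$$\int_{1/(rk^2)}^\infty\psi(s)^m\frac{ds}s=2\log(rk)+\frac1{\epsilon m}.$$

Apply Lemma 7 with $\psi$ cut off below $1/(rk^2)$. Bound the coefficient by $e^{\tau k}$ times the value of the series at $z=e^{-\tau}$, where $\tau=k^{-2/3}$. This gives

$$\begin{aligned}
\log\mathcal Z_k&\le\log(e\sqrt k)+\tau k+2\log(rk)\sum_m\frac{e^{-\tau m}}{\sqrt m}+\frac1\epsilon\\
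&\le\frac1\epsilon+Ck^{1/3}\log(rk).
\end{aligned} \tag{15}$$

For each $\nu'$ in Lemma 6, define a density $g'$ as follows. The signs are independent and fair, and the $U_j$ are independent with distribution $\nu'$. If $k$ of the $U_j$ equal $T$, their excesses $x_j=|Y_j|-T$ have joint density $G_k$. Let $g_r$ be the average of these densities.

The expert has the same structure. Its $U_j$ have some common distribution $\nu_f$, and its excesses are independent with the decreasing density $q(x)=f(T+x)/\int_T^\infty f$. With $G_0=1$, we therefore have

$$R(\beta,g')-R(\beta,P_\pi)=pD(\nu\,\|\,\nu')-pD(\nu\,\|\,\nu_f)+E\log\frac{\prod_jq(x_j)}{G_k(x)}. \tag{16}$$

Because $f/\phi$ is nondecreasing, $q(0)\le\phi(T)/\int_T^\infty\phi\le T+1\le r$. Shift $q$ to the right by $1/(rk)$ and fill the gap with the constant $q(0)$. The result is nonincreasing and has mass at most $1+1/k$. Hence $\prod_jq(x_j)\le e\,\mathrm{ML}(\tilde x)$. Since $\tilde x_j\le|Y_j|$, inequality (15) bounds the last term of (16) by

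$$1+\frac1\epsilon+CE\big[k^{1/3}\log(rk);\,k\ge1\big]+\epsilon\sum_{j=1}^pE\log^+\frac{|Y_j|}r. \tag{17}$$

The proof of Lemma 6 shows that $Ek\le Cr$. Since $k^{1/3}\log(rk)\le C(1+k/r)r^{1/3}\log r$, the third term of (17) is at most $Cr^{1/3}\log r$.

It remains to bound the sum. If $|\beta_j|\le r/2$, its $j$th term is at most $E(|Z_1|-r/2)^+\le e^{-r^2/8}$. These terms total at most 1, because $p<e^{10r}$. If $|\beta_j|>r/2$, then Jensen's inequality and (14) give, for large $r$,

$$E\log^+\frac{|Y_j|}r\le\log\Big(1+\frac{|\beta_j|+1}r\Big)\le\log\frac{4|\beta_j|}r\le d(\beta_j).$$

The sum is thus at most $r+1$, and (17) is at most $2\sqrt r+Cr^{1/3}\log r$. Combining this with (16) and Lemma 6 proves (13). □

## Appendix: Proofs

### A.1. Preliminaries

**Proof of Lemma 2.** (i) Fix $y$, and let $F(x)=(u_x*\gamma_a)(y)$. With $U\sim u_1$, both of the functions

$$xF(x)=\tfrac12\int_{-x}^x\gamma_a(y-b)\,db,\qquad e^{x^2/(2a^2)}F(x)=\gamma_a(y)\,E\Big[\cosh\Big(\frac{xyU}{a^2}\Big)e^{x^2(1-U^2)/(2a^2)}\Big] \tag{18}$$

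are nondecreasing in $x$. Hence $-F'(x)\le F(x)\min(1/x,x/a^2)\le F(x)/(x\vee a)$. Integrate from $A$ to $A'$.

(ii) Scale so that $a=1$. Fix $y$, and let $h(b)=e^{-b^2/2}\cosh(yb)$. For symmetric $\mu$, we have $(\mu*\gamma_1)(y)=\phi(y)\int h\,d\mu$. On the complex circle $|b|=2K$,

$$|h(b)|\le e^{2K^2}\cosh(2Ky)=e^{4K^2}h(2K).$$

By Cauchy's estimates, the even function $h$ differs on $[-K,K]$ from its Taylor polynomial of degree $2m$ by at most $4^{-m}e^{4K^2}h(2K)/3$. The polynomial has the same integral under $\mu$ and $\mu'$. Since $m\ge4K^2+L$,

$$\int h\,d(\mu-\mu')\le\frac{h(2K)}N=\frac1N\int h\,d\chi_1.$$

(iii) If $x\le Ka$, take $c\sim u_x$ and $w=\lambda=0$. If $x=Kae^z$ with $z>0$, put

$$\eta=\frac{e^{-z/2}}8,\qquad w_x=\frac{\eta x}{\sqrt{2L}},\qquad v=(1-\eta)\,u_{(1-\eta)x}*\gamma_{w_x}.$$

The density of $v$ is at most $1/(2x)$. Its mass outside $[-x,x]$ is at most

$$\frac{w_x}x\int_{\sqrt{2L}}^\infty P(Z_1>s)\,ds\le\frac\eta N.$$

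Therefore $v'=u_x-v|_{[-x,x]}$ is a nonnegative measure of mass at most $\eta(1+1/N)$, and $u_x\le v+v'$.

Let $\sigma_{x,a}$ be the sum of two parts. The first has centers from $(1-\eta)u_{(1-\eta)x}$ and width $w_x$. The second has centers from $v'$ and width 0. Both have charge $\lambda=(1+z)/4$. The total mass is at most $1+1/N$, which gives the first bound. For the second,

$$\int\min(1,\kappa a/w)\,d\sigma_{x,a}\le2\eta+\frac{\kappa a}{w_x}=\Big(\frac14+\frac{8\kappa\sqrt{2L}}K\Big)e^{-z/2}\le\frac12e^{-z/2}.$$

Multiply by $e^{(1+z)/4}$ and use $e^{1/4}/2<2/3$. □

**Proof of Lemma 1.** Generate each $b_j\sim\pi$ by first drawing the half-width of its slab. Let $\mathcal E$ be the event that all $p$ half-widths are at most $e^{40N}$. Split

$$q(y)=Ee^{-\|y-Xb\|^2/2}=q_0(y)+q_1(y)$$

into the contributions of $\mathcal E$ and its complement. Integrating over a coefficient whose slab is too wide gives, for every $y$,

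$$q_1(y)\le E\big[e^{-\|y-Xb\|^2/4};\mathcal E^c\big]\le2p\Gamma e^{-40N}\le e^{-38N}. \tag{19}$$

Put $W=e^{-\|\theta-Xb\|^2/4}$. We have $q(\theta+z)\le e^{\|z\|^2/2}EW$ and $E\log q(\theta+Z)=-R(\beta,P_\pi)-n/2$. Hence $EW\ge e^{-R(\beta,P_\pi)-n}\ge e^{-N}$, and (19) gives $E[W;\mathcal E]\ge e^{-2N}$. By Jensen's inequality,

$$q_0(\theta+z)\ge e^{-\|z\|^2}E[W^4;\mathcal E]\ge e^{-\|z\|^2-8N}.$$

Using $\log(1+x)\le4x^{1/4}$, we find

$$E\log\frac{q(\theta+Z)}{q_0(\theta+Z)}\le4e^{-30N/4}2^{n/2}\le1.$$

Capping the half-widths at $e^{40N}$ replaces $q$ by a function that is at least $q_0$. It therefore raises the risk by at most 1.

Next round the half-widths up to $\mathcal G$, whose largest element exceeds $e^{40N}$. By the two monotonicity statements in (18), this loses a factor of at most $1+1/N$ in the convolution with $\gamma_1$. If a grid point now has probability $\alpha$, list it $\lceil(Q-|\mathcal G|)\alpha\rceil$ times. Pad the list to length $Q$ and sort it. This loses a further factor of at most $Q/(Q-|\mathcal G|)\le1+1/N$.

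Finally, apply Lemma 4 with $\Sigma=I_n$, $a=1$ and $w=0$ to each column. The marginal of the capped prior is at most $(1+1/N)^{2p}P_{\pi'}\le e^2P_{\pi'}$. □

**Proof of Lemma 6.** Let $\nu_0$ be the distribution of $\min(|Z_1|,T)$, which has an atom of mass $1/(2p)$ at $T$. Put

$$n_1=\sum_j(1-e^{-\beta_j^2/2}),\qquad\alpha=1-n_1/p.$$

By (14), $n_1\le Cr$. We have $d\nu/d\nu_0=\alpha+\zeta$, where

$$\zeta(u)=\frac1p\sum_je^{-\beta_j^2/2}(\cosh\beta_ju-1)\qquad(u<T)$$

and $\zeta(T)$ is the average of the same expression over the normal tail beyond $T$. Thus $\zeta$ is nonnegative and nondecreasing, and $p\int\zeta\,d\nu_0=n_1$. In particular $\zeta\le2n_1$. The expected number of excesses is $p\nu(\{T\})\le\frac12+n_1$, as used in Section 6.

Let $\alpha'=1-\lfloor n_1\rfloor/p$. Then

$$0\le\alpha'-\alpha\le1/p,\qquad\alpha'\ge\max(1/p,\alpha)\ge1/(1+n_1).$$

Put $\eta=r^{-1/3}$. Round $\zeta$ down to the levels $r^{-2}(1+\eta)^i$, $i\ge0$, and to zero where it is below $r^{-2}$. Call the result $\zeta'$. At most $Cr^{1/3}\log r$ levels are needed.

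For each level, the set where $\zeta'$ reaches that level is empty or an interval containing $T$. Its $\nu_0$-measure is at most $r^2n_1/p$. Shrink it from the left so as to round its measure down to a multiple of $1/(2pr^4)$. This is possible because the only atom has mass equal to such a multiple. The shrunken sets are nested and define a function $\zeta''\le\zeta'$.

Let $\nu'$ have $\nu_0$-density proportional to $q=\alpha'+\zeta''$. There are at most $Cr$ choices for $\alpha'$ and $Cr^7$ choices for each set. This gives the size of the family.

Two applications of $\log x\le x-1$ give $D(\nu\,\|\,\nu')\le\int(\alpha+\zeta-q)^2q^{-1}d\nu_0$. Hence

$$pD(\nu\,\|\,\nu')\le2+2p\int\frac{(\zeta-\zeta'')^2}q\,d\nu_0.$$

We split the integral into three sets.

- Where $\zeta''\ne\zeta'$, the integrand is at most $Cr^3$. This set has measure at most $Cr^{1/3}(\log r)/(pr^4)$, so it contributes at most $C$.
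- Where $\zeta'=0$, the integrand is at most $C\zeta/r$. This contributes at most $C$.
- Elsewhere, the integrand is at most $\eta^2\zeta$. This contributes at most $2\eta^2n_1\le Cr^{1/3}$. □

**Proof of Lemma 7.** Sorting the points contributes a factor $k!$. Consider a face with $m$ points and length $ms$. Its last point is its right endpoint, and the others range over a simplex of volume $(ms)^{m-1}/(m-1)!$.

For almost every configuration, exactly one cyclic shift of the $m$ gaps keeps the empirical distribution function below the chord. It is the shift that starts just after the minimum of the centered partial sums. The admissible volume is therefore $(ms)^{m-1}/m!$, and the face has weight

$$(ks)^{-m}\psi(s)^m\,\frac{(ms)^{m-1}}{m!}\,m\,ds=\Big(\frac ek\Big)^m mB_m\,\psi(s)^m\frac{ds}s.$$

Almost every collection of $j$ faces has exactly one concave ordering. We may thus integrate over the faces without ordering them and divide by $j!$. Summing over $j$ and over $m_1+\dots+m_j=k$ gives the formula. □

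### A.2. Lower Bounds

**Proof of the lower bound in (5).** Suppose that (2) is attainable with $\omega_1=1+\epsilon\le2$ and a common $\omega_0$ for all the designs $X=I_p$. Fix $\delta>0$ and put $s_0=e^{\delta/\epsilon}$. Let $\Omega$ be the set of $\beta$ for which every face of $(|\beta_1|,\dots,|\beta_p|)$ has $s_i\ge s_0$. Define

$$\mathcal L(\beta)=2^{-p}\,\mathrm{ML}(|\beta_1|,\dots,|\beta_p|)=\prod_i(2ps_i)^{-m_i}.$$

We first bound the risk of the best expert. For $\beta\in\Omega$, let $\hat\pi$ be the symmetrized Grenander density, so that $\mathcal L(\beta)=\prod_j\hat\pi(\beta_j)$. Let $\pi\in\mathcal M$ be its dilation by the factor $1+s_0^{-1/2}$. Since $|\beta_j|\ge s_0$, the density $\pi$ is at least $\hat\pi(\beta_j)/(1+s_0^{-1/2})$ within distance $\sqrt{s_0}$ of $\beta_j$. Writing $H(\phi)>0$ for the entropy of $N(0,1)$, we obtain

$$R^*(\beta)\le-\log\mathcal L(\beta)-pH(\phi)+p\xi. \tag{20}$$

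Here, for independent standard normals $Z_1,Z_1'$,

$$\xi=\log(1+s_0^{-1/2})-E\log P\big(|Z_1-Z_1'|\le\sqrt{s_0}\ \big|\ Z_1\big).$$

By dominated convergence, $\xi\to0$ as $s_0\to\infty$.

Now draw $\beta$ from the density $\mathcal L^{1+\epsilon}/\mathcal Z$ on $\Omega$. Apply Lemma 7 with $\psi(s)=s^{-\epsilon}1\{s\ge s_0\}$. It shows that $\mathcal Z$ is finite and that

$$\mathcal Z\ge(2p)^{-\epsilon p}c_p,\qquad c_p=[z^p]\exp\Big(\frac1\epsilon\sum_mB_me^{-\delta m}z^m\Big).$$

The integral remains finite with exponent $1+\epsilon/2$, so $E|\log\mathcal L(\beta)|<\infty$.

For any $g$, the average risk is at least the mutual information between $\beta$ and $Y$. The conditional entropy of $\beta$ given $Y$ is at most the entropy of the noise. Hence

$$ER(\beta,g)\ge\log\mathcal Z-(1+\epsilon)E\log\mathcal L(\beta)-pH(\phi).$$

Together with (2) and (20), this gives, for every $p\ge1$,

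$$\omega_0\ge\log c_p-\epsilon p\log(2p)-2p\xi. \tag{21}$$

It remains to choose $p$. Put

$$b(\delta)=\sum_mB_me^{-\delta m},\qquad b_1(\delta)=\sum_mmB_me^{-\delta m}.$$

The numbers $c_pe^{-b(\delta)/\epsilon}$, $p\ge0$, form a compound Poisson distribution with mean $b_1(\delta)/\epsilon$. By Markov's inequality, some $p\le2b_1(\delta)/\epsilon$ has

$$c_p\ge\frac{e^{b(\delta)/\epsilon}}{2+4b_1(\delta)/\epsilon}.$$

For small $\epsilon$ this $p$ is positive, since $c_0=1$. Substituting it in (21) gives $\liminf_{\epsilon\downarrow0}\epsilon\,\omega_0(\epsilon)\ge b(\delta)$. Finally, $b(\delta)\to1$ as $\delta\downarrow0$. □

**Proof of Theorem 3.** Put $A=4\sqrt{\log M}$. Choose $\tau>0$ with $\tau^2\le\delta$ and $2^{M+2}A\tau\le1$, and let $G$ be a large integer. The design has $M$ groups of columns. Group $l$ consists of $2^lG$ columns

$$X_j=\tau^le_l+\sqrt{1-\tau^{2l}}\,v_j,$$

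where all the vectors $e_l$ and $v_j$ are orthonormal. The columns have the required norms and inner products, and they are linearly independent.

Let $\beta^{(k)}$ equal $A\tau^{-k}/(2^kG)$ on group $k$ and zero elsewhere. Then $X\beta^{(k)}$ is $Ae_k$ plus a vector in the span of the $v_j$ whose norm tends to zero as $G\to\infty$.

*Every density does badly for some $k$.* The $M$ events that $e_k^tY$ is the unique largest of the $e_l^tY$ are disjoint. One of them therefore has $g$-probability at most $1/M$. Under the corresponding $\beta^{(k)}$, it has probability at least $1-Me^{-A^2/4}=1-M^{-3}$. The data-processing inequality gives

$$R(\beta^{(k)},g)\ge(1-M^{-3})\log M-\log2\ge\log M-1.$$

*Some expert does well for each $k$.* Take

$$\pi_k=(1-q)\delta_0+q\,u_{2A\tau^{-k}},\qquad q=1/(2^kG).$$

For $b$ drawn from this prior, let $\mathcal E$ be the intersection of three independent events:

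- the groups $l<k$ contain no nonzero coefficient;
- group $k$ contains exactly one, and it satisfies $|\tau^kb_j-A|\le1$;
- the groups $l>k$ together contain at most $2^{M+1}$.

As $G\to\infty$, their probabilities are asymptotically at least $e^{-1}$, $e^{-1}/(2A)$ and $1/2$, the last by Markov's inequality. Thus $P(\mathcal E)\ge1/(32A)$ for large $G$. On $\mathcal E$, the component of $X(b-\beta^{(k)})$ in the span of the $e_l$ has norm at most $1+2^{M+1}\cdot2A\tau\le2$.

Condition on $\mathcal E$ and on the nonzero values in each group. This fixes the component just described, which contributes at most 2 to the divergence. The positions of the nonzero values remain uniformly random within their groups.

Let $W$ be the component of $X(b-\beta^{(k)})$ in the span of the $v_j$, and let $W'$ be a conditionally independent copy. Their norms are bounded independently of $G$. The two sets of positions are disjoint with probability tending to one, so $W^tW'\to0$ in probability. The likelihood ratio $\Lambda=E_We^{W^tZ-\|W\|^2/2}$ therefore satisfies

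$$E(\Lambda-1)^2=Ee^{W^tW'}-1\to0.$$

By Jensen's inequality, $(-\log\Lambda)^+\le E\|W\|^2/2+|(EW)^tZ|$, which is bounded in $L^2$. Hence the divergence $E(-\log\Lambda)$ contributed by this component tends to zero. All these estimates are uniform in the conditioning values.

Restricting the prior to $\mathcal E$ and using convexity of the divergence, we conclude that for large $G$,

$$R(\beta^{(k)},P_{\pi_k})\le\log(32A)+3\le\tfrac12\log\log M+8.\qquad\square$$

## References

[1] Acharya, J., Jafarpour, A., Orlitsky, A. and Suresh, A. T. (2014). Efficient compression of monotone and $m$-modal distributions. *Proc. IEEE International Symposium on Information Theory*.

[2] Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* **43** 211–246.

[3] Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. *Proc. APPROX/RANDOM*.

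[4] Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory* **21** 194–203.

[5] Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

[6] Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

[7] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[8] Foster, D. P. and Stine, R. A. Polyshrink: an adaptive variable selection procedure that is competitive with Bayes experts. Manuscript, University of Pennsylvania.

[9] Foster, D. P., Stine, R. A. and Wyner, A. J. (2002). Universal codes for finite sequences of integers drawn from a monotone distribution. *IEEE Trans. Inform. Theory* **48** 1713–1720.

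[10] Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *J. Mach. Learn. Res.* **14** 729–769.

[11] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* **29** 1233–1263.

[12] Grenander, U. (1956). On the theory of mortality measurement, II. *Skandinavisk Aktuarietidskrift* **39** 125–153.

[13] Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Annals of Probability* **11** 328–345.

[14] Grünwald, P. D. (2007). *The Minimum Description Length Principle*. MIT Press, Cambridge, MA.

[15] Hore, R., Wang, R. and Ramdas, A. (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.

[16] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* **37** 1647–1684.

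[17] Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Annals of Statistics* **32** 1594–1649.

[18] Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems* **17**.

[19] Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

[20] Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

[21] Shamir, G. I. (2007). Universal source coding for monotonic and fast decaying monotonic distributions. arXiv:0704.0838.

[22] Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* **23** 175–186.

[23] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.
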